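# A cube-root lower bound, sharp up to logarithms, for computing mean equilibria of bounded network games by linear systems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how many linear systems are needed to compute the mean Nash equilibrium of a linear-quadratic network game with $n$ players, strategic complements, bounded strategies and one common random shock. We assume a fixed spectral gap, bounded payoff coefficients that are nondecreasing in the shock, and a density of bounded variation that is bounded away from zero. The network is accessed only through linear systems, matrix-vector products or equilibrium computations, each answered to $b$ bits. We prove that relative error $\varepsilon$ for every player requires $\Omega(\varepsilon^{-1/3}/(b+\log(1/\varepsilon)))$ such calls, even for randomized algorithms on regular graphs with $O(\varepsilon^{-2/3})$ players. The exponent is optimal: we give a randomized algorithm using $O(\varepsilon^{-1/3}\log^{7/3}(n/\varepsilon))$ products of logarithmic precision. Methods that only sample the equilibrium at chosen values of the shock need order $\varepsilon^{-1/2}$ samples. If the shock is uniform and affects all players equally, two equilibria determine the mean aggregate exactly.

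**KEYWORDS**

Network games; stochastic Nash equilibrium; oracle complexity; lower bounds; key player

## 1. Introduction

In the linear-quadratic network game of Ballester et al. [3], the Nash equilibrium solves a single linear system. When actions are bounded above, as in [5], one must also find out which bounds are active. Passacantando and Raciti [14] do this with a finite sequence of linear systems, about two to five on average in their experiments.

In their application to delinquency, the abilities of all players depend on one random variable, and the quantity of interest is the mean equilibrium. Following the approach of [9], they divide the support into $N$ subintervals and solve one game for each. The reported errors decay like $1/N$, and $N$ is taken as large as $100{,}000$. Almost all the cost therefore comes from the discretization. In this paper we ask how far the total number of linear systems can be reduced.

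Each equilibrium action is concave in the shock, so the theory of quadrature gives a first answer. For a single Lipschitz concave function, error $\varepsilon$ costs order $\varepsilon^{-1/2}$ values deterministically, and order $\varepsilon^{-2/5}$ with adaptive randomization [13]. One can also integrate exactly by finding the threshold of each of the $n$ agents, as Banerjee and Feinstein [4] do for financial networks. These results do not limit a method that chooses its linear systems freely, since one right-hand side may combine information from many values of the shock. Lower bounds for matrix-vector access are known for graph properties [15], regression [6], sparse matrix approximation [2] and matrix games [16]. We are not aware of any for mean equilibria.

We show that the optimal exponent is $1/3$. The setting is a fixed spectral gap, bounded coefficients that are nondecreasing in the shock, and a class of densities that includes the uniform and truncated normal ones of [14]. For relative error $\varepsilon$ in every mean action, the worst-case costs are as follows.

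| Access to the network | Necessary | Sufficient |
|---|---|---|
| Equilibria at chosen values of the shock | $\Omega(\varepsilon^{-1/2})$ | $O(\varepsilon^{-1/2})$ |
| Arbitrary linear systems, products and equilibria, to $b$ bits | $\Omega\big(\varepsilon^{-1/3}/(b+\log\frac1\varepsilon)\big)$ | $O\big(\varepsilon^{-1/3}\log^{7/3}\frac n\varepsilon\big)$ |

The lower bounds use $O(\varepsilon^{-1/2})$ and $O(\varepsilon^{-2/3})$ players, respectively, and hold for randomized algorithms. The last upper bound is randomized and uses $b$ of order $\log(n/\varepsilon)$. We also prove that accuracy of order $n^{-6}$ requires $\Omega(n/b^2)$ calls. No complexity hypothesis is needed. All the bounds count calls, and the lower bounds do not apply to algorithms that inspect individual arcs.

Our proofs borrow several tools. The main lower bound uses the classical limit on random access codes (see [1]). The high-accuracy bound uses communication complexity, as is done in [15]. The algorithm uses the Count-Min sketch [7]. Sketching multiscale coefficients goes back to [8], and the advantage of random linear measurements in function approximation is studied in [10]. The new ingredients are networks whose arcs can be read from mean actions at scale $\varepsilon$, and the stability of the best-response map under errors measured after integration in the shock.

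Section 2 introduces the model and treats methods based on scenarios. Section 3 proves the lower bounds for general methods, and Section 4 gives the matching algorithm. Section 5 deals with the mean aggregate and the key player.

## 2. Network games with a common shock

### 2.1. Basic notation and game formulation

Let $G$ be the adjacency matrix of a simple undirected graph on $n\ge2$ players. Given a shock $r\in[0,1]$, player $i$ chooses $a_i\in[0,L_i]$, where $L_i>0$, and receives
$$-\tfrac12a_i^2+\alpha_i(r)a_i+\phi\,a_i(Ga)_i,\qquad \alpha_i(r)=\beta_i+\gamma_ir,\quad \phi>0.$$
We write $W=\phi G$ and assume that, for fixed constants $\theta\in(0,1)$ and $\Lambda\ge1$,
$$\phi\rho(G)\le\theta,\qquad 1\le\beta_i\le\Lambda,\qquad 0\le\gamma_i\le\Lambda. \tag{1}$$
Here $\rho(G)$ is the spectral radius. The shock has a fixed density $\psi$ of bounded variation, with $\psi\ge\psi_0>0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\theta$, $\Lambda$ and $\psi$.

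After rescaling the shock and the actions, the data of [14, Section 5.2] become $\alpha_i(r)=1+r$. All our lower bounds use these data. In proving them we may assume $\theta\le1/2$, since the class (1) grows with $\theta$.

The best-response map $a\mapsto\min\{L,\alpha(r)+Wa\}$, with a componentwise minimum, is a Euclidean contraction. Its fixed point is the unique equilibrium:
$$a^*(r)=\min\{L,v(r)\},\qquad v(r)=\alpha(r)+Wa^*(r). \tag{2}$$
We call $v_i(r)$ the *input* of player $i$.

Let $\mathcal C$ be the set of concave nondecreasing functions $f:[0,1]\to\mathbb R_+$ with Lipschitz constant at most $\Lambda f(0)$. Every $f\in\mathcal C$ satisfies $f(0)\le f\le2\Lambda f(0)$. The set $\mathcal C$ contains each $\alpha_i$. It is closed under nonnegative linear combinations, minima with positive constants and pointwise limits. Iterating best responses from zero therefore shows that $a_i^*,v_i\in\mathcal C$.

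**Definition 2.1.** A vector $x$ is an *$\varepsilon$-approximate mean equilibrium* if
$$|x_i-E[a_i^*]|\le\varepsilon E[a_i^*],\qquad i=1,\dots,n.$$

### 2.2. Access to the network

An algorithm knows all the data except $G$, which it accesses as follows.

**Definition 2.2.** A *call with precision $b$*, where $b$ is a positive integer, specifies $c\in\mathbb R^n$ and requests one of two vectors:

- the product $Wc$;
- the unique solution of $z=\Pi_X(c+Wz)$, where $X$ is a chosen closed box containing $0$, possibly unbounded, and $\Pi_X$ is the projection onto $X$.

An answer is *admissible* if its error in the maximum norm is at most $2^{-b}\|c\|_\infty$.

The box $\mathbb R^U\times\{0\}$ gives the linear system $(I_{UU}-\phi G_{UU})z_U=c_U$. Thus every operation involving $G$ in Algorithm 1 of [14] is of this form. A whole equilibrium computation, with any abilities, bounds and removed players, also counts as a single call. Some limit on precision is necessary, because one exact product with $c_i=2^{-i}$ reveals $G$.

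Algorithms may be adaptive and randomized, and all other computation is free. They must succeed with probability at least $2/3$ on every game and for every rule that selects admissible answers. We count calls in the worst case.

### 2.3. Methods based on scenarios

All our examples use equally spaced bounds. Given an integer $M\ge1$ and $\ell_0>0$, put
$$\delta=\frac1{4M},\qquad \ell_k=\ell_0+k\delta\quad(0\le k<4M).$$
For $0\le t<M$, the *block* $J_t$ is the interval $[\ell_{4t},\ell_{4t+3}]$. Its *outer* indices are $4t$ and $4t+3$, and its *inner* indices are $4t+1$ and $4t+2$. Define
$$w_t(u)=\min\{\ell_{4t+1},u\}+\min\{\ell_{4t+2},u\}-\min\{\ell_{4t},u\}-\min\{\ell_{4t+3},u\}.$$
This function vanishes outside $J_t$. On $J_t$ it equals the smaller of $\delta$ and the distance to the nearer endpoint, so its integral is $2\delta^2$. Hence, if $u(r)$ has slopes in $[1,2]$ and $u(0)=\ell_0$, then
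$$E[w_t(u(r))]\ge\psi_0\delta^2. \tag{3}$$

A *scenario method* accesses $G$ only by choosing values of $r$ and receiving $a^*(r)$ exactly.

**Proposition 2.3.** *A scenario method can find an $\varepsilon$-approximate mean equilibrium with $O(\varepsilon^{-1/2})$ scenarios. Every scenario method needs $\Omega(\varepsilon^{-1/2})$ scenarios on some game with $O(\varepsilon^{-1/2})$ players.*

**Proof.** Linear interpolation of $f\in\mathcal C$ with mesh $1/N$ has $L^1$ error at most $\Lambda f(0)/N^2$. Since $\psi$ is bounded, this gives the upper bound.

For the lower bound, take
$$M=\big\lfloor(\theta\psi_0/(300\varepsilon))^{1/2}\big\rfloor,\qquad \phi=\theta/2,\qquad \ell_0=\frac{1+\phi}{1-2\phi^2}.$$
For each $t$, form two paths with three players each. The ends of the first path have the outer bounds of $J_t$, and the ends of the second have the inner bounds. Both centers have bound $4$, which is never active. A hidden bit determines which of two named players is the center of which path.

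The common input $u$ of the ends of the first path solves
$$u=(1+\phi)(1+r)+\phi^2\big(\min\{\ell_{4t},u\}+\min\{\ell_{4t+3},u\}\big).$$
It starts at $\ell_0$ and has slopes in $[1+\phi,\ell_0]\subset[1,2]$. For the second path, the right-hand side is larger by $\phi^2w_t(u)$ and is still a nondecreasing contraction. Its solution $\tilde u$ therefore satisfies $\tilde u\ge u+\phi^2w_t(u)$, and $\tilde u=u$ when $w_t(u)=0$.

The actions of the centers differ by $(\tilde u-u)/\phi$. By (3), their means differ by at least $\phi\psi_0\delta^2>8\varepsilon$. So no output is correct for both values of the bit.

The bit affects $a^*(r)$ only when $w_t(u)>0$. These values of $r$ form an interval that starts at $4t\delta/\ell_0$ and has length at most $3\delta/(1+\phi)<4\delta/\ell_0$. The $M$ intervals are thus disjoint. With fewer than $M$ scenarios, one of them is not visited. If the bits are independent and uniform, the success probability is then at most $1/2$. □

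## 3. Lower bounds on the number of linear systems

We now construct a family of games in which many players each hide $M$ signs in their neighborhoods. The mean equilibrium reveals one prescribed sign from each neighborhood. Different neighborhoods have different prescribed positions, whereas a call essentially asks them all the same question.

Let $\ell_0=1/(1-\theta)$ and $R=4M^2$. Fix *targets* $t(1),\dots,t(R)\in\{0,\dots,M-1\}$, each value occurring $4M$ times. The hidden data are vectors $\sigma^1,\dots,\sigma^R\in\{-1,1\}^M$, with coordinates indexed by the blocks. There are two kinds of players.

- For each $0\le k<4M$, there is a class of $8M$ *sources* with bound $\ell_k$.
- For each $1\le j\le R$, $s\in\{-1,1\}$ and $i\in\{0,1,2,3\}$, there is a *detector* $(j,s,i)$ with bound $\ell_{4t(j)+i}$.

For every block $t$, detector $(j,s,i)$ is joined to all sources of the two inner classes if $s\sigma^j_t=1$. Otherwise it is joined to all sources of the two outer classes. There are no other arcs.

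The graph is bipartite and $16M^2$-regular, and it has $64M^2$ vertices. We set $\phi=\theta/(16M^2)$, so that $\phi\rho(G)=\theta$. All bounds are at most $3$ and are independent of the hidden data.

Put $H_t(x)=\min\{\ell_{4t+3},x\}-\min\{\ell_{4t},x\}$. If $|x-u|\le\sum_h w_h(u)$, then either $x=u$ or both points lie in the same block. In both cases,
$$H_t(x)-H_t(u)=\begin{cases}x-u&\text{if }u\in J_t,\\0&\text{otherwise.}\end{cases} \tag{4}$$

**Lemma 3.1.** *If $\varepsilon\le\theta\psi_0/(600M^3)$, every $\varepsilon$-approximate mean equilibrium determines all the signs $\sigma^j_{t(j)}$.*

**Proof.** Let $u(r)$ solve
$$u=1+r+\theta\delta\sum_{k=0}^{4M-1}\min\{\ell_k,u\}.$$
This function does not depend on the hidden data. It starts at $\ell_0$ and has slopes in $[1,2]$, so (3) applies.

Fix $r$ and consider the profile $\bar a_i=\min\{L_i,u\}$. Every source has equally many neighbors with each bound, so its input at $\bar a$ is $u$. The input of detector $(j,s,i)$ at $\bar a$ is
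$$u+\theta\delta\sum_h s\sigma^j_hw_h(u).$$

Let $\eta=\theta\delta\sum_hw_h(u)$, in which at most one term is nonzero. Let $e_S$ and $e_D$ be the largest values of $|a_i^*-\bar a_i|$ over sources and over detectors. All rows of $W$ sum to $\theta$, so (2) gives
$$e_S\le\theta e_D,\qquad e_D\le\eta+\theta e_S.$$
It follows that $\theta e_S\le\theta^2\eta/(1-\theta^2)\le\eta/3$. The four detectors $(j,1,i)$ have the same equilibrium input $v$, which therefore satisfies
$$\Big|v-u-\theta\delta\sum_h\sigma^j_hw_h(u)\Big|\le\eta/3. \tag{5}$$
In particular, $|v-u|\le\sum_hw_h(u)$.

Write $t=t(j)$. We have $a^*_{(j,1,3)}-a^*_{(j,1,0)}=H_t(v)$. By (4) and (5), for every $r$,
$$\sigma^j_t\big(H_t(v)-H_t(u)\big)\ge\tfrac23\theta\delta\,w_t(u).$$
Taking expectations and using (3), we obtain
$$\sigma^j_t\Big(E[a^*_{(j,1,3)}]-E[a^*_{(j,1,0)}]-E[H_t(u)]\Big)\ge\frac{\theta\psi_0}{96M^3}>6\varepsilon.$$
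The third expectation is known. An approximate mean equilibrium gives the difference of the first two within $6\varepsilon$, and hence gives the sign. □

**Theorem 3.2.** *Let $0<\theta\le1/2$, and suppose that*
$$M=\big\lfloor(\theta\psi_0/(600\varepsilon))^{1/3}\big\rfloor\ge1.$$
*Every randomized algorithm that finds an $\varepsilon$-approximate mean equilibrium of the above games, using calls with precision $b$, needs more than*
$$\frac{M}{8(b+5+\log_2M)}$$
*calls in the worst case.*

**Proof.** Put $B=b+5+\log_2M$, and suppose that the algorithm makes $q\le M/(8B)$ calls. Choose the vectors $\sigma^j$ independently and uniformly. By averaging, it suffices to show that a deterministic algorithm succeeds with probability less than $2/3$.

*Step 1: a rule for the answers.* Scale the input of a call so that $\|c\|_\infty=1$. For a product, let $z=c$. For a box problem, let $z$ be its exact solution. In both cases $\|z\|_\infty\le2$, because the box contains $0$ and the rows of $W$ sum to $\theta\le1/2$.

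For each source class $k$, record two numbers: the average of $z$ on the class, and the common value of $(Wz)_i$ on the class. Round these $8M$ numbers to the nearest multiples of $2^{-b}$, and call the result the *summary*. It has at most $(2^{b+2}+1)^{8M}\le2^{8MB}$ possible values.

Let $m_k$ be the rounded averages, and set $\xi_t=m_{4t+1}+m_{4t+2}-m_{4t}-m_{4t+3}$. Define a vector $y$ as follows. At a source, $y$ is the rounded value of $(Wz)_i$. At detector $(j,s,i)$, it is
$$\theta\delta\Big(\sum_km_k+s\,\xi^\top\sigma^j\Big).$$
Then $\|y-Wz\|_\infty\le2^{-b}$. We answer $y$ to a product and $\Pi_X(c+y)$ to a box problem. Both answers are admissible.

The answer is determined by the call, the summary and the numbers $\xi^\top\sigma^j$. Each of these numbers is a multiple of $2^{-b}$ in $[-8M,8M]$, so it has at most $2^B$ possible values.

*Step 2: the form of the output.* Let $\Sigma$ be the list of all $q$ summaries. It has at most $2^{8MBq}\le2^{M^2}$ possible values. It determines the vectors $\xi^1,\dots,\xi^q$, and hence the map
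$$h_\Sigma(\sigma)=\big((\xi^1)^\top\sigma,\dots,(\xi^q)^\top\sigma\big),$$
which takes at most $2^{M/8}$ values. By induction on the calls, the output is a function of
$$\Sigma,\ h_\Sigma(\sigma^1),\ \dots,\ h_\Sigma(\sigma^R).$$

*Step 3: a fixed list of summaries.* Fix a possible value of $\Sigma$, without conditioning on the event that it occurs. For uniform $\sigma$, let $\hat\sigma_t$ be a best predictor of $\sigma_t$ from $h_\Sigma(\sigma)$, and let $p_t$ be its success probability. Let $\bar p$ be the average of the $p_t$.

The vector $\hat\sigma$ ranges over a fixed set $T$ of at most $2^{M/8}$ sign vectors. For $\lambda>0$, Jensen's inequality gives
$$\exp\big(\lambda E[\sigma^\top\hat\sigma]\big)\le\sum_{\tau\in T}E\big[e^{\lambda\sigma^\top\tau}\big]\le2^{M/8}e^{\lambda^2M/2}.$$
The expectation on the left equals $M(2\bar p-1)$. Taking $\lambda=1/2$ gives $2\bar p-1\le(1+\ln2)/4<1/2$, so $\bar p<3/4$.

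Given all the values $h_\Sigma(\sigma^j)$, the vectors $\sigma^j$ remain independent. Any function of these values therefore predicts all the target signs with probability at most
$$\prod_{j=1}^Rp_{t(j)}=\Big(\prod_{t=0}^{M-1}p_t\Big)^{R/M}\le\bar p^{\,R}\le(3/4)^{4M^2}.$$

*Step 4: conclusion.* By Lemma 3.1, a correct output determines all the target signs. A union bound over $\Sigma$ shows that the success probability is at most
$$2^{M^2}(3/4)^{4M^2}=(81/128)^{M^2}<2/3.\qquad\square$$

Adding isolated players extends the bound to every $n\ge64M^2$.

We next consider very high accuracy. If $2^{-b}<\phi/2$, then $n$ products with the unit vectors reveal the whole graph. At logarithmic precision, this is essentially the best that can be done.

**Theorem 3.3.** *Let $n=16M$, with $M$ sufficiently large, and let $\varepsilon\le\psi_0n^{-6}$. Finding an $\varepsilon$-approximate mean equilibrium requires $\Omega(n/b^2)$ calls with precision $b$, even on regular bipartite graphs with $\phi\rho(G)=4/n$.*

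**Proof.** Alice and Bob hold sign matrices $A$ and $B$, with rows $1\le x\le4M$ and columns $0\le t<M$. Each of them owns $4M$ *left* players, with bounds $\ell_0,\dots,\ell_{4M-1}$, where now $\ell_0=1/(1-\delta)$. There are $8M$ *right* players $(x,s)$, with $s=\pm1$, and each has bound $4$.

For each block $t$, player $(x,s)$ is joined to Alice's two inner players if $sA_{xt}=1$, and to her two outer players otherwise. The same rule, with $B$, defines the arcs to Bob's players. The graph is $4M$-regular. Set $\phi=\delta^2$, so that the rows of $W$ sum to $\delta=4/n$. The bounds of the right players are never active.

Let $u$ and $\tilde u$ solve
$$u=1+r+\delta\tilde u,\qquad \tilde u=1+r+\phi\sum_k\min\{\ell_k,u\}.$$
Again $u(0)=\ell_0$ and the slopes of $u$ lie in $[1,2]$. Let $\bar a$ equal $\min\{L_i,u\}$ on the left and $\tilde u$ on the right, and put $e=a^*-\bar a$.

If $u$ lies in no block, then $e=0$. If $u\in J_h$ and $w=w_h(u)$, then
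$$e_{(x,s)}=\tfrac12s\phi(A_{xh}+B_{xh})w+(We)_{(x,s)}. \tag{6}$$
The largest errors $e_L$ and $e_R$ on the two sides satisfy $e_L\le\delta e_R$ and $e_R\le\phi w+\delta e_L$. Hence $e_R\le2\phi w$, and the last term of (6) is at most $2\delta^2\phi w$ in absolute value. Every left input differs from $u$ by at most $2\delta\phi w\le w$, so (4) applies.

Bob's two outer players of block $t$ have the neighbors $(x,-B_{xt})$ and a common input $v$. Let $N_t$ be the number of rows with $A_{xt}=B_{xt}$. For $u\in J_t$, summing (6) over these neighbors gives
$$|v-u+\phi^2N_tw_t(u)|\le2\delta\phi^2w_t(u).$$
Their actions differ by $H_t(v)$, and (4) yields
$$\left|\frac{E[H_t(u)]-E[H_t(v)]}{\phi^2E[w_t(u)]}-N_t\right|\le2\delta\le\frac14.$$
By (3), the denominator is at least $\psi_0\delta^6>24\varepsilon$. An approximate mean equilibrium gives $E[H_t(v)]$ within $6\varepsilon$, so it determines every integer $N_t$.

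From $\sum_tN_t$ and the numbers of positive entries in $A$ and $B$, the parties can decide whether the two matrices have a positive entry in the same position. This is set disjointness on $4M^2$ elements. It requires $\Omega(M^2)$ bits of communication, even with shared randomness and error probability $1/3$ [11].

Finally, both parties can run the algorithm with shared coins. Write $W=W_A+W_B$, according to who owns the arcs. After scaling $c$, a product is simulated by exchanging rounded values of $W_Ac$ and $W_Bc$, which takes $O(nb)$ bits. A box problem is simulated by $O(b)$ iterations of $z\mapsto\Pi_X(c+Wz)$, a contraction with factor $\delta$ in the maximum norm. Thus $q$ calls give a protocol with $O(qnb^2+\log n)$ bits, and $q=\Omega(n/b^2)$. □

## 4. A solution algorithm with the optimal exponent

The algorithm iterates best responses on whole functions of the shock. For a linear functional $\lambda$, one product with the vector $(\lambda(a_i))_i$ gives $\lambda\big(\sum_jW_{ij}a_j\big)$ for every player $i$. Each player then reconstructs its input from these measurements.

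We measure the reconstruction error in the norm
$$\|f\|_*=\max_{0\le t\le1}\Big|\int_0^tf(r)\,dr\Big|.$$
The first lemma shows that imposing a bound does not increase this error.

**Lemma 4.1.** *Let $f,g$ be nonnegative nondecreasing functions on $[0,1]$, with $f(0)>0$, and let $L>0$. Then*
$$\|\min\{L,g\}-\min\{L,f\}\|_*\le\min\{1,L/f(0)\}\,\|g-f\|_*.$$

**Proof.** Monotonicity gives
$$\int_0^t\min\{L,f\}=\min_{0\le s\le t}\Big(\int_0^sf+L(t-s)\Big),$$
and the same holds for $g$. This proves the inequality with factor $1$.

If $f(0)\ge L$, the left-hand side equals $\int_0^s(L-g)$ for some $s\in[0,1]$. Moreover, $L-g\le(L/f(0))(f-g)$ pointwise. Integrating gives the factor $L/f(0)$. □

**Lemma 4.2.** *Let $N\ge2$ be a power of two and let $\pi\in(0,1)$. There are a random list of $O(N\log(N/\pi))$ linear functionals and a recovery rule with the following properties.*

1. *Each functional satisfies $0\le\lambda(f)\le2\Lambda f(0)$ for $f\in\mathcal C$.*
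2. *For each fixed $f\in\mathcal C$, with probability at least $1-\pi$, the rule maps any measurements within $\nu$ of the values $\lambda(f)$ to a function $g\in\mathcal C$ with*
$$\|g-f\|_*\le9\Lambda f(0)N^{-3}+4\nu.$$

**Proof.** Put $s=\Lambda f(0)$ and $F(t)=\int_0^tf$. The first measurements are $f(k/N)$ and $F(k/N)$ for $0\le k\le N$.

For $0\le j<\log_2N$, consider the dyadic intervals $I$ of length $2^{-j}/N$. Let $d_I$ be the value of $f$ at the midpoint of $I$ minus the average of its endpoint values. By concavity, $d_I$ is nonnegative and at most $|I|/4$ times the decrease of the slope across $I$. Hence, at level $j$,
$$\sum_Id_I\le\frac{s2^{-j}}{4N}.$$

We apply the Count-Min sketch [7] at each level. Assign its intervals independently and uniformly to $\lceil N2^{-j/2}\rceil$ groups, and measure the sum of the $d_I$ in each group. The sum containing a given $d_I$ is at least $d_I$. By Markov's inequality, with probability at least $1/2$ it exceeds $d_I$ by at most $s2^{-j/2}/(2N^2)$.

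Repeat this $\lceil\log_2(N^2/\pi)\rceil$ times, and estimate $d_I$ by the smallest of its measured sums. There are fewer than $N^2$ intervals in total. So, with probability at least $1-\pi$, every estimate at every level $j$ has error at most $\nu+s2^{-j/2}/(2N^2)$. The number of functionals and property 1 follow from the construction.

Starting from the values at $k/N$, reconstruct the successive midpoints, and interpolate linearly on the final mesh $N^{-2}$. The errors of the levels add up, and interpolation contributes at most $sN^{-2}$. The resulting function $\tilde f$ satisfies
$$\|\tilde f-f\|_\infty\le(1+\log_2N)\nu+3sN^{-2}\le N\nu+3sN^{-2}.$$
For $k=\lfloor Nt\rfloor$, let $\tilde F(t)$ be the measured value of $F(k/N)$ plus $\int_{k/N}^t\tilde f$. This integral is over an interval of length at most $1/N$, so
$$\|\tilde F-F\|_\infty\le2\nu+3sN^{-3}.$$

It remains to return to $\mathcal C$. Among the functions of $\mathcal C$ that are piecewise linear on the mesh $N^{-3}$, choose $g$ to minimize the largest value of $|\int_0^tg-\tilde F(t)|$ at the mesh points. This is a linear program. The interpolant of $f$ is feasible and lies within $sN^{-3}$ of $f$. Therefore $|\int_0^tg-F(t)|\le4\nu+7sN^{-3}$ at the mesh points. Both primitives are nondecreasing, and $F$ increases by at most $2sN^{-3}$ between consecutive mesh points. Property 2 follows. □

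The parameters $K$ and $N$ of the algorithm are specified in the proof of Theorem 4.3.

> **Algorithm A: Best responses from random measurements**
>
> 1. Set $a_i^0:=0$ on $[0,1]$ for every player $i$.
> 2. For $k=0,\dots,K-1$:
>    - Draw a new list of functionals from Lemma 4.2, with $\pi=1/(3nK)$.
>    - For each $\lambda$ in the list, request $Wc$ with $c_i=\lambda(a_i^k)$, and add $\lambda(\alpha_i)$ to entry $i$ of the answer.
>    - For each $i$, recover $g_i^k\in\mathcal C$ from these entries, and set $a_i^{k+1}:=\min\{L_i,g_i^k\}$.
> 3. Return $\big(E[a_i^K]\big)_{i=1}^n$.

**Theorem 4.3.** *Assume (1), and let $0<\varepsilon\le1/2$. There is a constant $C=C(\theta,\Lambda,\psi)$ such that, for $b\ge C\log(n/\varepsilon)$, Algorithm A returns an $\varepsilon$-approximate mean equilibrium with probability at least $2/3$. It uses $O(\varepsilon^{-1/3}\log^{7/3}(n/\varepsilon))$ calls, all of them products.*

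**Proof.** Let $V\ge1$ be $\psi(1)$ plus the total variation of $\psi$. Integration by parts gives $|E[f]|\le V\|f\|_*$.

Let $K$ be the least positive integer with
$$\theta^K\frac{\Lambda\sqrt n}{1-\theta}\le\frac{\varepsilon}{12\Lambda V},$$
and put $\eta=\varepsilon/(12\Lambda VK)$. Let $N$ be the least power of two with $9\Lambda N^{-3}\le\eta/2$. Then $K=O(\log(n/\varepsilon))$ and $N=O((K/\varepsilon)^{1/3})$, which gives the number of calls.

Write $\omega=a^*(0)$, and let $D$ be the diagonal matrix with entries $\omega_i/v_i(0)=\min\{1,L_i/v_i(0)\}$. From (1) and (2),
$$0\le D\le I,\qquad DW\omega\le\omega,\qquad \|\omega\|_2\le\frac{\Lambda\sqrt n}{1-\theta}.$$

Set $e_i^k=\|a_i^k-a_i^*\|_*$ and $f_i^k=\alpha_i+\sum_jW_{ij}a_j^k$. The function $f_i^k$ belongs to $\mathcal C$, satisfies $f_i^k(0)\ge1$, and is fixed before the functionals of round $k$ are drawn. With probability at least $2/3$, the conclusion of Lemma 4.2 holds for all $i$ and $k$. On this event we prove by induction that
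$$e^k\le2\Lambda(1+\eta)^k\big((DW)^k\omega+k\eta\,\omega\big),\qquad 0\le k\le K. \tag{7}$$

*Base case.* Since $a_i^*\in\mathcal C$, we have $e^0\le2\Lambda\omega$.

*Induction step.* Since $K\eta\le1$, inequality (7) implies $e^k\le12\Lambda\omega$. Hence $a_i^k(0)\le\|a_i^k\|_*\le14\Lambda\omega_i$, and all the vectors $c$ of round $k$ have $\|c\|_\infty=O(\sqrt n)$. For $C$ large enough, the measurement errors are at most $\eta/8$. Lemma 4.2 then gives $\|g_i^k-f_i^k\|_*\le\eta f_i^k(0)$.

We also have
$$\|f_i^k-v_i\|_*\le(We^k)_i,\qquad f_i^k(0)\le\|f_i^k\|_*\le2\Lambda v_i(0)+(We^k)_i.$$
Applying Lemma 4.1 to $v_i$ and $g_i^k$, we obtain
$$e^{k+1}\le(1+\eta)DWe^k+2\Lambda\eta\,\omega.$$
Together with $DW\omega\le\omega$, this proves (7) for $k+1$.

Finally, $v_i(0)\ge1$ gives
$$\big((DW)^K\omega\big)_i\le(DW^K\omega)_i\le\omega_i\theta^K\|\omega\|_2\le\frac{\varepsilon\,\omega_i}{12\Lambda V}.$$
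Since $(1+\eta)^K\le3$, inequality (7) yields $e^K\le\varepsilon\omega/V$. Therefore
$$|E[a_i^K]-E[a_i^*]|\le\varepsilon\omega_i\le\varepsilon E[a_i^*].\qquad\square$$

**Remark 1.** Suppose that $n$ is at least $\varepsilon^{-2/3}$ and at most polynomial in $1/\varepsilon$, and that $b$ is a sufficiently large multiple of $\log(1/\varepsilon)$. Theorems 3.2 and 4.3 then show that the optimal number of calls is $\varepsilon^{-1/3}$ up to logarithmic factors. We do not determine the optimal exponent for deterministic algorithms. Algorithm A also solves one linear program per player and round, so we make no claim about its practical running time.

## 5. The mean aggregate and the key player

The key player analysis of [14] needs only the mean of the aggregate $S(r)=\sum_ia_i^*(r)$ after each removal. All the key player experiments there use a uniform shock that affects the players equally. In that case no discretization is needed, as the envelope theorem (see [12]) shows. Define the maximum of the potential,
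$$P^*(r)=\max_{0\le a\le L}\Big\{\alpha(r)^\top a-\tfrac12a^\top(I-W)a\Big\},$$
which is attained at $a^*(r)$.

**Proposition 5.1.** *If $r$ is uniform on $[0,1]$ and $\gamma_i=\gamma>0$ for every $i$, then*
$$E[S]=\frac{P^*(1)-P^*(0)}{\gamma}.$$
*Consequently, $2n$ equilibria determine exactly which player's removal minimizes the mean aggregate.*

**Proof.** Let $r<r'$. Using each maximizer in the other problem gives
$$\gamma(r'-r)S(r)\le P^*(r')-P^*(r)\le\gamma(r'-r)S(r').$$
Since $S$ is continuous, the derivative of $P^*$ is $\gamma S$, and integration gives the formula. It applies to each game with one player removed. □

**Example 5.2.** Consider the network of [14, Example 5.1]. It has complete subgraphs on $\{2,\dots,6\}$ and $\{7,\dots,11\}$, and player $1$ is joined to players $2,6,7,11$. In our normalization, $\alpha_i(r)=4+10r$, $L_i=100$ and $\phi=0.2$. After removing player $2$, the two equilibria are as follows.

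| $r$ | $a_1^*$ | $a^*_{3,4,5}$ | $a_6^*$ | $a^*_{7,11}$ | $a^*_{8,9,10}$ | $P^*(r)$ |
|---|---|---|---|---|---|---|
| $0$ | $56/3$ | $104/9$ | $44/3$ | $88/3$ | $236/9$ | $1232/3$ |
| $1$ | $1220/19$ | $2300/57$ | $970/19$ | $100$ | $90$ | $95540/19$ |

For a uniform shock, the exact mean aggregate is $131606/285=461.7754\ldots$ The value obtained from $100{,}000$ equilibria in [14, Table 4] is $461.773$.

With a uniform shock, Proposition 5.1 also applies to all the games of Section 3. On those games, two equilibria give the sum of the mean actions, while the individual mean actions obey the lower bounds of Theorems 3.2 and 3.3.
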